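# Spanning under Prospect Theory with Loss Aversion is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether one can determine, from a table of returns, if a new security benefits some prospect investor. The market has one period, finitely many equally likely states, rational returns and no short sales. Value functions are nonparametric, S-shaped, and at least as steep for losses as for gains of the same size. We prove that no algorithm answers the question, even with two benchmark assets, one new asset and a fixed number of states. No algorithm can even distinguish a security that benefits no investor from one for which some investor would pay 1% per period. The largest fee that these investors would pay can be any nonnegative left-computable real number, and only such a number. For concave utilities this fee is rational, and for S-shaped utilities without the loss aversion restriction it is algebraic. In both of these cases it is computable. Whether a given portfolio of three assets is optimal for some strictly S-shaped, strictly loss averse investor is also undecidable.

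## 1 Introduction

A set of benchmark portfolios spans a larger set if no investor of a given class gains from the additional opportunities. For mean-variance investors, spanning amounts to restrictions on regression coefficients (Huberman and Kandel (1987)). The stochastic dominance literature seeks equally concrete criteria for nonparametric classes of investors. On the empirical distribution of returns, Linear Programming (LP) tests whether a portfolio is efficient for risk averters (Post (2003), Kuosmanen (2004)). Mixed-Integer Programming (MIP) handles all nonsatiated investors (Kopa and Post (2009)). Arvanitis, Hallam, Post and Topaloglou (2019) treat spanning for risk averters.

Post and Levy (2005) and Arvanitis and Topaloglou (2017) take this programme to S-shaped utilities. Arvanitis, Scaillet and Topaloglou (2020), henceforth AST, introduce prospect spanning and use it to ask which stock market anomalies have economic value for prospect investors. Their class imposes concavity for gains and convexity for losses. It leaves out the remaining property of the value function of Kahneman and Tversky (1979), namely loss aversion. The omission matters: the published version of AST associates the few anomalies that survive with an absence of loss aversion. What we would like to know is whether an anomaly benefits an investor who has all of these properties.

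Loss aversion looks easy to add. It is a family of linear inequalities on marginal utility, and the dominance rule between two given prospects is known (Baucells and Heukamp (2006)). We show that, once it is added, no exact method exists, whether based on LP, MIP or anything else.

Our first contribution is that spanning for loss averse S-shaped investors is undecidable. We build a sequence of markets with three assets, a fixed number of equally likely states, and rational returns between −10% and 10%. If a given computer program runs forever, the third asset benefits nobody. If the program halts, some investor wants the asset even after a fee of 1%. The result holds for every rational coefficient of loss aversion $\gamma\ge1$. It persists when we add investors who weight probabilities, under a condition met by the usual estimates.

Our second contribution is to identify the possible values of the largest fee that some investor would pay for the new securities. In finite markets with rational returns, we obtain the following.

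| Utility functions | Spanning | Largest fee |
|---|---|---|
| Concave | decidable | a rational number |
| S-shaped | decidable | an algebraic number |
| S-shaped and loss averse | undecidable | exactly the nonnegative left-computable numbers |

In particular, there is a single table of returns on three assets for which no program can produce the digits of the fee. The same construction shows that the older problem of testing whether a given portfolio is optimal is undecidable for strictly S-shaped, strictly loss averse investors.

Finite tests for nonparametric preferences usually rest on the fact that the utility matters only at finitely many known points. See Armbruster and Delage (2015) and Polisson, Quah and Renou (2020), and see Chambers, Echenique and Shmaya (2017) for the role of quantifier elimination. We use this kind of argument for the first two rows of the table. Earlier noncomputability results in economics, such as Richter and Wong (1999) and Svozil (2026), place the computation in an infinite object, namely a utility function or a price path. Here the input is a finite table, and the class of investors is fixed.

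We borrow three ideas from computability theory. The coding of counters by prime powers is due to Minsky (1961). Storing the code in a bounded real number, with auxiliary devices for zero tests, is standard for weighted timed games (Bouyer, Brihaye and Markey (2006), Guilmant et al. (2025)). Our description of the possible fees is modelled on the description of entropies by Hochman and Meyerovitch (2010). The new step is to make a static choice between two assets carry out the computation.

Section 2 gives the definitions and the main results. Section 3 constructs the markets. Section 4 describes what remains computable, and Section 5 concludes. The proofs are in Appendices A to C.

## 2 Prospect Investors and Stochastic Spanning

### 2.1 Spanning and the Reservation Fee

A *market* is a table of rational returns $Y_t\in\mathbb Q^n$, expressed in percent, in equally likely states $t=1,\dots,T$. The empirical distribution of a data set has this form. The portfolio set is the simplex $\mathbb L=\{\lambda\in\mathbb R^n_+:\sum_i\lambda_i=1\}$. The benchmark set $\mathbb K\subset\mathbb L$ consists of the portfolios of the first $k<n$ assets. An investor is a functional $U$ of the portfolio return that is nondecreasing in the return of each state.

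**Definition 1.** $\mathbb K$ *spans* $\mathbb L$ for a class $\mathcal P$ of investors iff
$$\sup_{\lambda\in\mathbb L}U(\lambda'Y)=\sup_{\kappa\in\mathbb K}U(\kappa'Y)\quad\text{for all }U\in\mathcal P.$$
The *reservation fee* $\varphi^\star(\mathcal P)$ is the infimum of the $\varphi\ge0$ such that spanning holds after we subtract $\varphi$ from every return of the assets $k+1,\dots,n$.

By monotonicity, spanning at one fee implies spanning at every larger fee.

Definition 1 is the utility criterion in Lemma 4 of AST. Their Definition 2 asks instead that each portfolio be dominated by a single benchmark portfolio. The April 2020 version of their paper states that the two criteria are equivalent, but the second is strictly stronger. Take $k=2$ and the four-state returns
$$(-2,-2,-2,-2),\qquad(-1,-1,-5,-5),\qquad(-1,-2,-2,-5).$$
All outcomes are losses, so S-shaped expected utility is convex on $\mathbb L$. The law of the third asset is the average of the other two laws. Hence nobody gains from it. Yet a benchmark portfolio that matches its mean has weight at most $1/2$ on the second asset, and is then worse under the utility $\max(u,-3/2)$. We use Definition 1 because it expresses whether somebody gains.

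### 2.2 Value Functions and Probability Weights

Throughout, we fix a rational coefficient of loss aversion $\gamma\ge1$, for example $1$ or $2.25$.

**Definition 2.** Write $v(u)=g(u)$ and $v(-u)=-h(u)$ for $u\ge0$.

1. $v\in V$ (*S-shaped*) iff $g$ and $h$ are continuous, nondecreasing, concave and zero at zero.
2. $v\in V_\gamma$ (*loss averse*) iff $v\in V$ and $h-\gamma g$ is nondecreasing.
3. $v\in V_\gamma^r$ (*reflected*) iff $v\in V$ and $h=\gamma g$.
4. $v\in V_\gamma^s$ (*strict*) iff $v\in V$, the functions $g$ and $h$ are strictly concave, and $h-\gamma g$ is strictly increasing.

We identify $v$ with the investor $U(X)=\mathbb E\,v(X)$. Up to scaling and limits, $V$ is the class of AST. For smooth $v$, loss aversion reads $v'(-u)\ge\gamma v'(u)$. With $\gamma=1$, this is the condition of Kahneman and Tversky (1979) and Wakker and Tversky (1993). The power functions in the out-of-sample analysis of AST belong to $V^r_{2.25}$.

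Cumulative prospect theory adds nondecreasing weighting functions $w^\pm:[0,1]\to[0,1]$ that fix $0$ and $1$, and sets
$$U(X)=\int_0^\infty w^+(\mathbb P(X>u))\,dg(u)-\int_0^\infty w^-(\mathbb P(X<-u))\,dh(u).\tag{1}$$
Fix a rational $\eta\in(0,1/2)$, as small as desired.

**Assumption 3.** For some $c>0$, the difference quotients of $w^+$ on $[1/2-\eta,1/2]$ are at most $c$, and those of $w^-$ on $[1/2,1/2+\eta]$ are at least $c$.

The assumption says that weighting does not undo loss aversion near the median. Linear weights satisfy it, and so does any common weighting function that is convex on $[1/2-\eta,1/2+\eta]$. For small $\eta$, it also holds for the estimates of Tversky and Kahneman (1992), whose slopes at $1/2$ are about $0.51$ for gains and $0.63$ for losses.

Let $C_\gamma$ be the class of investors (1) with $v\in V_\gamma$ and weights that satisfy Assumption 3. A *prospect class* is any subset of $C_\gamma$ that contains $V_\gamma^r$ or contains $V_\gamma^s$. Examples are $V^r_\gamma$, $V^s_\gamma$, $V_\gamma$ and $C_\gamma$.

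### 2.3 Undecidability of Spanning and Efficiency

Let $H$ be the set of integers $a\ge0$ such that the $a$-th Turing machine halts. An algorithm can list $H$, but no algorithm lists its complement.

**Theorem 4.** *There are an integer $T$ and a computable sequence of markets $\mathcal M_a$, each with $n=3$, $k=2$, $T$ states and returns in $[-10,10]$, such that for every prospect class $\mathcal P$:*

1. *if $a\notin H$, then $\mathbb K$ spans $\mathbb L$;*
2. *if $a\in H$, then $\varphi^\star(\mathcal P)>1$.*

*Hence no algorithm decides spanning for $\mathcal P$, and no algorithm computes $\varphi^\star(\mathcal P)$ in these markets with an error of at most $1/2$.*

The result does not depend on exact knowledge of the new asset. By monotonicity, the answer to the spanning question in $\mathcal M_a$ is unchanged if we lower each return of that asset by any amount between 0 and 1.

Theorem 4 rules out a method that works for all markets. It leaves open that each particular fee is computable by some method of its own. The next result excludes this too. A real number is *left-computable* if it is the limit of a computable nondecreasing sequence of rationals. An example that is not computable is $\sum_{a\in H}4^{-a}$.

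**Theorem 5.** *A number $\rho\ge0$ equals $\varphi^\star(V_\gamma)$ in some market iff it is left-computable. In that case, there is a market with $n=3$ and $k=2$ in which $\varphi^\star(\mathcal P)=\rho$ for every prospect class $\mathcal P$.*

We turn to the efficiency of a given portfolio. We use strict investors here, since every portfolio is optimal for $v=0$.

**Theorem 6.** *There is an integer $T'$ such that no algorithm decides, for markets with three assets and $T'$ states, whether the portfolio $(0,0,1)$ is optimal in $\mathbb L$ for some $v\in V_\gamma^s$.*

In the language of revealed preference, we cannot decide whether a single observed choice is consistent with this model. So no computable analogue of the Afriat inequalities exists for it.

AST work with piecewise linear utilities, and they propose to approach the efficient set through a sequence of spanning sets. The following corollary gives the limits of both devices under loss aversion. Let $\mathcal E$ be the closure of the set of portfolios that are optimal for some strict investor. We define this efficient set by optimality, in line with Definition 1, whereas AST define theirs by pairwise dominance.

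**Corollary 7.**

1. *There is no computable function $N$ such that, whenever spanning fails in $\mathcal M_a$ for $V_\gamma$, it fails for some piecewise linear $v\in V_\gamma$ with at most $N(a)$ kinks.*
2. *No algorithm produces, for every market with three assets, a sequence of finite unions of rational polytopes in $\mathbb L$ that all span $\mathbb L$ for $V_\gamma^s$ and converge to $\mathcal E$ in the Hausdorff distance.*

The second statement requires no rate of convergence and no stopping rule.

## 3 Construction of the Markets

Without concavity, the object that dominates a spanned asset is a lottery over benchmark portfolios. Loss aversion ties each gain to the loss of the same size, so the lottery has to balance its gains against its losses, level by level. We choose returns for which balancing one portfolio requires a second, balancing the second requires a third, and so on. The successive portfolio weights are the successive states of a program.

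### 3.1 Representation By Ramp Functions

As in Russell and Seo (1989) and AST, the elementary utilities are the ramps $u\mapsto\min(u,z)$.

**Definition 8.** A *ramp system* of size $m$ is a function
$$\Phi(x,z)=\sum_{j=1}^m\big[\min(p_j(x),z)-\min(q_j(x),z)\big],$$
where $p_j,q_j:[0,1]\to[2,3]$ are affine with rational coefficients. It is *feasible up to* $\zeta\ge2$ iff some probability measure $\mu$ on $[0,1]$ satisfies $\int\Phi(x,z)\,d\mu(x)\ge0$ for all $z\le\zeta$.

The function $\Phi$ is $m$-Lipschitz in $z$ and vanishes for $z\notin(2,3)$. If it is not feasible up to $\zeta$, the minimax theorem for continuous kernels on compact sets gives a probability measure $\pi$ on $[2,\zeta]$ with
$$\max_{x\in[0,1]}\int\Phi(x,z)\,d\pi(z)<0.\tag{2}$$

A *counter program* has $d\ge2$ counters with values in $\{0,1,2,\dots\}$, and finitely many instructions of two kinds:

- add one to counter $i$ and go to instruction $I'$;
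- if counter $i$ is zero, go to $I'$, and otherwise subtract one from it and go to $I''$.

The program never stops, and one instruction $I^\star$ is marked. On input $a$, it starts at an instruction $I_0$ with $a$ in the first counter and zero in the others. Let $r_1=2,r_2=3,\dots,r_d$ be the first $d$ primes. The *code* of the counter values $(a_1,\dots,a_d)$ is $\prod_i r_i^{-a_i}\in(0,1]$. Whenever the program is at $I^\star$ with code $u$, it *outputs* the unique number of the form $3^bu$, with $b\ge0$ an integer, that lies in $(1/3,1]$. Let $O(a)$ be the set of outputs on input $a$.

**Proposition 9.** *For every counter program, there are an integer $m$, rationals $\alpha,\beta$ with $2\le\alpha<\alpha+\beta<3$, and a computable sequence of ramp systems $\Phi_a$ of size $m$ with the following property. For all $\xi\ge0$, $\Phi_a$ is feasible up to $\alpha+\beta\xi$ iff $O(a)\subset[\xi,\infty)$.*

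### 3.2 A Market with Three Assets

Let $\Phi$ be a ramp system of size $m$, and write $\gamma=\gamma_1/\gamma_2$ with positive integers $\gamma_1,\gamma_2$. Put $A=2m(\gamma_1+\gamma_2)$, and let $T$ be the least even integer with $A\le\eta T$. The market $\mathcal M(\Phi)$ is as follows.

| States | Number | Asset 1 | Asset 2 | Asset 3 |
|---|---|---|---|---|
| Core gain $j=1,\dots,m$ | $\gamma_1$ each | $p_j(0)$ | $p_j(1)$ | $4$ |
| Core loss $j=1,\dots,m$ | $\gamma_2$ each | $-q_j(0)$ | $-q_j(1)$ | $-10$ |
| Inner gain | $m\gamma_1$ | $1$ | $1$ | $4$ |
| Inner loss | $m\gamma_2$ | $-1$ | $-1$ | $-10$ |
| Top | $T/2-A$ | $10$ | $10$ | $10$ |
| Bottom | $T/2$ | $-10$ | $-10$ | $-10$ |

We call the $A$ core and inner states *active*. The core states carry the ramp system. The inner states make small positions in the third asset unattractive. The top and bottom states place the active ones near the median.

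We write portfolios as $((1-s)(1-x),(1-s)x,s)$ with $x,s\in[0,1]$. We denote the return before fees by $X_{x,s}$, and put $X_x=X_{x,0}$.

**Proposition 10.** *Charge a fee $\varphi\in[0,2]$ on the third asset of $\mathcal M(\Phi)$.*

1. *No investor in $C_\gamma$ strictly prefers a portfolio with $s\le1/7$ to all benchmark portfolios.*
2. *If $\Phi$ is feasible up to $4-\varphi$, then $\mathbb K$ spans $\mathbb L$ for $C_\gamma$, and every optimal portfolio of a strict investor has $s=0$.*
3. *Otherwise, some investor in $V_\gamma^r$ and some investor in $V_\gamma^s$ strictly prefer the third asset to all benchmark portfolios.*

Raising the fee thus switches off the constraints of the ramp system from right to left. By Proposition 9, the reservation fee reveals the infimum of the outputs of the program.

## 4 Scope for Numerical Implementation

The next result shows that we need both loss aversion and a second benchmark asset for Theorem 4. It also says what a grid of utility functions can still deliver.

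**Proposition 11.** *In every market:*

1. *for the nondecreasing concave utilities on $\mathbb R$, the reservation fee is rational;*
2. *for $V$, it is algebraic;*
3. *for $V_\gamma$ with $k=1$, it is algebraic.*

*In these three cases, an algorithm computes the fee exactly and decides spanning. Moreover:*

4. *finitely many LP problems give, to any prescribed accuracy, the normalized utility gain*
$$\Delta=\sup_{v\in V_\gamma,\ v\text{ 1-Lipschitz}}\Big[\max_{\lambda\in\mathbb L}\mathbb E\,v(\lambda'Y)-\max_{\kappa\in\mathbb K}\mathbb E\,v(\kappa'Y)\Big].$$

Part 2 gives an exact procedure for the class of AST. We make no claim about its speed.

Part 4 is compatible with Theorem 4. When $a\in H$, the gain $\Delta$ is positive but has no computable positive lower bound. The investor who gains has zero or very small marginal utility at the returns of the new asset, so a tiny utility gain is worth a large fee. A small value of a normalized spanning statistic therefore does not imply a small reservation fee.

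## 5 Conclusions

In finite markets without short sales, spanning is decidable for risk averters and for S-shaped investors. It is undecidable for S-shaped investors who are loss averse, already with three assets, and the largest fee that they would pay cannot be approximated.

These are worst-case results. Our markets have many states and exactly specified benchmark returns. The theorems do not contradict the consistency of statistical tests, and they do not cover parametric value functions or a single prescribed nonlinear weighting function. They show that a method for the full nonparametric class, if it is to be correct on every data set, must answer a modified question, such as spanning up to a tolerance in normalized utility.

## APPENDIX A: Proof of Proposition 9

We first express the run of the program by linear inequalities between measures. For a measure $\nu$ on $[0,1]$ and $r\ge1$, let $S_r\nu$ be its image under $u\mapsto u/r$. The unknowns are the following finite nonnegative measures on $[0,1]$:

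- $\nu_I$ for each instruction $I$, and $\nu_I^0$ for each instruction $I$ of the second kind;
- $e_0,e_1,\dots,e_d$, $\omega$ and $o$.

With $\delta_u$ the unit mass at $u$, the inequalities are
$$\delta_{2^{-a}}\le\nu_{I_0},\qquad\nu_I\le e_0\quad\text{for all }I,\tag{A1}$$
$$e_i\le4\delta_1+2\sum_{1\le j\le d,\ j\ne i}S_{r_j}e_i,\qquad i=0,\dots,d,\tag{A2}$$
$$S_{r_i}\nu_I\le2\nu_{I'},\tag{A3}$$
$$\nu_I\le\nu_I^0+2S_{r_i}\nu_{I''},\qquad\nu^0_I\le e_i,\qquad\nu_I^0\le2\nu_{I'},\tag{A4}$$
$$\nu_{I^\star}\le\omega,\qquad\omega\le o+2S_3\omega.\tag{A5}$$
We impose (A3) for each instruction $I$ of the first kind and (A4) for each instruction $I$ of the second kind, with $i,I',I''$ as in that instruction.

**Lemma 12.** *In every solution of (A1)–(A5), each element of $O(a)$ is an atom of $o$. There is a solution in which all measures have mass at most 4 and $o$ is concentrated on $O(a)$.*

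*Proof.* Let $I_l$ and $u_l$ be the instruction and the code at time $l\ge0$.

Consider a solution. By (A2), if $u\in(0,1)$ is an atom of $e_i$, then so is $r_ju\le1$ for some $j\ne i$. Each such step at least doubles $u$, so we reach $1$ after finitely many steps. Hence every positive atom of $e_0$ is a code. For $i\ge1$, every positive atom of $e_i$ is a code with counter $i$ equal to zero.

We claim that $u_l$ is an atom of $\nu_{I_l}$ for all $l$. For $l=0$ this is (A1). For an instruction of the first kind, the induction step is (A3). Suppose that $I=I_l$ is of the second kind.

- If counter $i$ is positive, then $u_l$ is not an atom of $e_i$, by unique factorization, and so not of $\nu^0_I$. By (A4), $u_{l+1}=r_iu_l$ is an atom of $\nu_{I''}$.
- If counter $i$ is zero, then $r_iu_l$ is not a code, and so not an atom of $\nu_{I''}\le e_0$. By (A4), $u_{l+1}=u_l$ is an atom of $\nu_I^0$, and hence of $\nu_{I'}$.

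This proves the claim. If $I_l=I^\star$, then (A5) shows that $3^bu_l$ is an atom of $o$ for some $b\ge0$. To identify this atom with the output, we understand throughout that a *solution* satisfies the additional support condition
$$o([0,1/3])=0.\tag{A6}$$
Then $3^bu_l\in(1/3,1]$ is the output. We also record the statement that holds without (A6), which is the one used below. The output is the largest number $3^bu_l$ in $(0,1]$. Therefore (A1)–(A5) alone imply
$$\text{for every }y\in O(a),\ o\text{ has an atom in }(0,y].\tag{A7}$$

For existence, put $\nu_I=\sum_{l:I_l=I}2^{-l}\delta_{u_l}$. Let $\nu_I^0$ be the part of this sum in which the tested counter is zero. For each $l$, choose a chain $u_l=u_{l,0},u_{l,1},\dots$ of codes that ends at $1$, where each step subtracts one from a positive counter. Put $e_0=\sum_{l,b}2^{-l-b}\delta_{u_{l,b}}$. For $i\ge1$, let $e_i$ be the same sum over the times $l$ at which counter $i$ is zero.

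The last terms of the chains have total mass at most 2. Every other term of $e_i$ equals $2S_{r_j}$ applied to the next term, for some $j\ne i$. This gives (A2). Inequalities (A1), (A3) and (A4) hold term by term.

Finally, let $\omega=\sum2^{-l-b}\delta_{3^bu_l}$, where the sum runs over $I_l=I^\star$ and $b\ge0$ with $3^bu_l\le1$. Let $o$ consist of the last term for each $l$. Then (A5) and (A6) hold, and all masses are at most 4. ∎

By (A7) and the solution just constructed, for every $\xi\ge0$,
$$O(a)\subset[\xi,\infty)\iff\text{some measures satisfy (A1)–(A5) and }o([0,\xi))=0.\tag{A8}$$
Condition (A6) plays no further role. We convert the right side of (A8) into a ramp system in three steps.

**Step 1: a single probability measure.** Add a nonnegative slack measure to each inequality in (A1)–(A5), and label all unknown measures $\theta_1,\dots,\theta_N$, with $\theta_N=o$. We obtain finitely many equations of the form
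$$\sum_i c_i\,S_{\varrho_i}\theta_{j_i}+\sum_i c'_i\,\delta_{b_i}=0,\tag{A9}$$
with integers $c_i,c_i'$, ratios $\varrho_i\in\{1,r_1,\dots,r_d\}$ and points $b_i\in\{1,2^{-a}\}$. In the solution constructed above, the total mass of the $\theta_j$ is at most $M=N(4+8d)$.

Put $D=4r_d$. Consider a probability measure $\mu$ on $[0,DN+1]$, and the *cells* $[Dj,Dj+1]$ for $j=0,\dots,N$. For $j\ge1$, let $\theta_j$ be $M$ times the restriction of $\mu$ to cell $j$, translated to $[0,1]$. Every family of total mass at most $M$ arises in this way from a $\mu$ carried by the cells, since cell $0$ can take the remaining mass.

Let $\tau(u)=\max(1-|u|,0)$. A *check* consists of a compact interval $J$ with integer endpoints and a function $f(y,z)=\sum_i n_i\,\tau(z-\ell_i(y))$, with integers $n_i$ and rational affine functions $\ell_i$. The measure $\mu$ *passes* the check iff
$$\psi(z):=\int f(y,z)\,d\mu(y)\ge0\quad\text{for all }z\in J.$$
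We use three kinds of checks.

(i) For $0\le j<N$, take $f=-\tau(z-y)$ and $J=[Dj+2,D(j+1)-1]$. Passing means that $\mu$ has no mass strictly between cells $j$ and $j+1$. So these checks hold iff $\mu$ is carried by the cells, which we assume in (ii) and (iii).

(ii) For each equation (A9), take $J=[-1,2]$ and the two functions $\pm f$, where
$$f(y,z)=M\sum_ic_i\,\tau\Big(z-\frac{y-Dj_i}{\varrho_i}\Big)+\sum_ic_i'\,\tau(z-b_i).$$
If $y$ lies in a cell other than $j_i$, then $|y-Dj_i|/\varrho_i\ge(D-1)/r_d\ge3$, and the corresponding term vanishes on $J$. Hence $\psi=\tau*\chi$ on $J$, where $\chi$ is the left side of (A9). Since $\chi$ is carried by $[0,1]$, the convolution vanishes outside $J$. So both checks hold iff $\tau*\chi=0$ on $\mathbb R$. The Fourier transform of $\tau$ has only isolated zeros, so this is equivalent to $\chi=0$.

(iii) The last check has $f=-\tau(z-(y-DN))$ and $J=[-1,2]$. As in (ii), $\psi=-\tau*o$ on $J$. Therefore $\psi\ge0$ on $J\cap(-\infty,\xi-1]$ iff $o([0,\xi))=0$.

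By (A8), $O(a)\subset[\xi,\infty)$ iff some $\mu$ passes (i) and (ii), and passes (iii) at all points $z\le\xi-1$ of $J$.

**Step 2: removing the intervals.** Choose an integer $B$ that bounds $\sum_i|n_i|$ in every check. Choose an integer $R$ such that $[-R+1,R-1]$ contains every $J$ and every value of every $\ell_i$ on $[0,DN+1]$. We can choose both independently of $a$. Each $\psi$ is $B$-Lipschitz, is bounded by $B$ in absolute value, and vanishes for $|z|\ge R$. For each check, define
$$\sigma(z)=B\sum_{i\in\mathbb Z\setminus J,\ |i|\le R}\tau(z-i).$$
This function is nonnegative, vanishes for $|z|\ge R+1$, and equals $B\min(1,\operatorname{dist}(z,J))$ on $[-R,R]$. If $\psi$ is nonnegative at the point of $J$ nearest to $z$, it follows that $\psi(z)+\sigma(z)\ge0$.

Consequently, $\mu$ passes the check iff $\psi+\sigma\ge0$ on $\mathbb R$. For the last check, the point of $J$ nearest to any $z\le\xi-1$ is itself at most $\xi-1$, because $\xi\ge0$. So $\psi\ge0$ on $J\cap(-\infty,\xi-1]$ iff $\psi+\sigma\ge0$ on $(-\infty,\xi-1]$.

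**Step 3: concatenation.** Number the checks $1,\dots,Q$, with (iii) last. Put $z_i=(2i-1)(R+1)$, $Z=2Q(R+1)$ and
$$\Psi(y,z)=\sum_{i=1}^Q\big[f_i(y,z-z_i)+\sigma_i(z-z_i)\big].$$
The $i$-th term vanishes unless $|z-z_i|<R+1$, and these windows are disjoint. Thus $O(a)\subset[\xi,\infty)$ iff some $\mu$ satisfies $\int\Psi(y,z)\,d\mu(y)\ge0$ for all $z\le z_Q-1+\xi$.

Now use the identity
$$\tau(z-u)=\big[\min(u,z)-\min(u-1,z)\big]+\big[\min(u,z)-\min(u+1,z)\big].$$
It expresses $\Psi$ as a sum of differences $\min(p(y),z)-\min(q(y),z)$, where $p$ and $q$ are rational affine functions with values in $[0,Z]$. The number $m$ of differences does not depend on $a$, which enters only through the point $2^{-a}$.

Substitute $y=(DN+1)x$, and apply the map $u\mapsto2+u/Z$ to $p$, $q$ and $z$. This divides the sum by $Z$ and gives a ramp system $\Phi_a$. The proposition holds with $\alpha=2+(z_Q-1)/Z$ and $\beta=1/Z$. ∎

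## APPENDIX B: Proof of Proposition 10

Call a return vector *regular* if it equals $10$ in the top states and $-10$ in the bottom states, lies in $[1,10]$ in the active gain states, and lies in $[-10,-1]$ in the active loss states. For regular $X$, put
$$G_z(X)=\frac1{\gamma_1}\sum_{\text{active gains}}\min(X_t,z)-\frac1{\gamma_2}\sum_{\text{active losses}}\min(-X_t,z).$$
In $\mathcal M(\Phi)$, we have $G_z(X_x)=\Phi(x,z)$.

Let $v\in V^r_\gamma$. On $[1,10]$, we can write $g(u)=\text{const}+\int\min(u,z)\,d\pi(z)$ with a finite nonnegative measure $\pi$ on $[1,10]$. For regular $X$ and $X'$, we then have
$$\mathbb E\,v(X)-\mathbb E\,v(X')=\frac{\gamma_1}T\int\big[G_z(X)-G_z(X')\big]\,d\pi(z).\tag{B1}$$

**Lemma 13.** *Let $X$ be regular, and let $\mu$ be a probability measure on $[0,1]$. Suppose that $|X|\ge|X_x|$ in every state for all $x$ in the support of $\mu$, and that $G_z(X)\le\int G_z(X_x)\,d\mu(x)$ for all $z\in[1,10]$. Then*
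$$U(X)\le\int U(X_x)\,d\mu(x)\quad\text{for all }U\in C_\gamma.$$
*The inequality is strict for $U\in V^s_\gamma$ if, in some state, $X$ has a strictly larger loss than all those $X_x$.*

*Proof.* Fix $x$ in the support of $\mu$. Both
$$P^+(u)=\mathbb P(X>u)-\mathbb P(X_x>u)\quad\text{and}\quad P^-(u)=\mathbb P(X<-u)-\mathbb P(X_x<-u)$$
are nonnegative, and vanish for $u\ge10$. For $0\le u<10$, the probabilities in $P^+$ lie in $[1/2-\eta,1/2]$, and those in $P^-$ lie in $[1/2,1/2+\eta]$. By Assumption 3 and $dh\ge\gamma\,dg$,
$$U(X)-U(X_x)\le c\int P^+\,dg-c\int P^-\,dh\le c\int(P^+-\gamma P^-)\,dg.$$
The last integral is the difference (B1) for the reflected investor with the same $g$. Its average under $\mu$ is nonpositive by hypothesis. Under the additional condition, $P^->0$ on an interval, so the second inequality is strict when $h-\gamma g$ is strictly increasing. ∎

**Part 1.** Let $s\le1/7$. The fee only lowers returns, so we may ignore it. We apply Lemma 13 with $X=X_{x,s}$ and $\mu=\delta_x$. All magnitudes are nondecreasing in $s$, so it remains to show that $G_z(X_{x,s})\le G_z(X_x)$.

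The inner states contribute $m[\min(1+3s,z)-\min(1+9s,z)]\le0$ to the difference. For $z\le2$, the core states contribute nothing. For $z\ge2$, they contribute at most $2ms$, since each core gain rises by at most $2s$. The inner contribution is then at most $m[3s-\min(9s,1)]\le-4ms$, because $1\ge7s$. This proves part 1, with a strict inequality for strict investors when $s>0$.

**Part 2.** Put $\zeta=4-\varphi\in[2,4]$. Let $\mu$ witness feasibility up to $\zeta$, and put $\psi(z)=\int\Phi(x,z)\,d\mu(x)$. By part 1, we may assume $s\ge1/7$. Let $X$ be the regular vector equal to

- $3+s$ in the core gain states and $-(3+s)$ in the core loss states;
- $1+(\zeta-1)s$ in the inner gain states and $-(1+9s)$ in the inner loss states.

The portfolio return net of the fee is at most $X$ in every state. Indeed, its core gains are at most $3(1-s)+4s=3+s$, and its core losses have size at least $2+8s\ge3+s$. Moreover, $|X|\ge|X_{x'}|$ for all $x'\in[0,1]$. We have
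$$G_z(X)=m\big[\min(1+(\zeta-1)s,z)-\min(1+9s,z)\big]\le0.$$
If $z\le\zeta$ or $z\ge3$, then $\psi(z)\ge0\ge G_z(X)$. If $\zeta<z<3$, then $(\zeta-10)s\le-1\le\zeta-z$, and so
$$G_z(X)=m\max\{1+(\zeta-1)s-z,\ (\zeta-10)s\}\le-m(z-\zeta)\le\psi(z).$$
The last inequality holds because $\psi(\zeta)\ge0$ and $\psi$ is $m$-Lipschitz.

By Lemma 13, the portfolio is worth at most $\int U(X_{x'})\,d\mu(x')$, and strictly less for strict investors. This proves part 2.

**Part 3.** With $\zeta=4-\varphi$, take $\pi$ as in (2). Put $g(u)=\int\min(u,z)\,d\pi(z)$ and $h=\gamma g$. The function $g$ is constant on $[\zeta,\infty)$, and all net returns of the third asset have size at least $\zeta$. Hence the top and bottom states contribute the same utility to the third asset as to any benchmark portfolio. The active states contribute zero to the third asset, and $(\gamma_1/T)\int\Phi(x,z)\,d\pi(z)$ to $X_x$. By (2), this reflected investor prefers the third asset by a margin that is uniform in $x$.

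The preference persists, for small $\varepsilon>0$, for the strict investor
$$g_\varepsilon(u)=g(u)+\varepsilon(1-e^{-u}),\qquad h_\varepsilon(u)=\gamma g(u)+2\gamma\varepsilon(1-e^{-u}).\tag{B2}$$
∎

## APPENDIX C: Proofs of the Remaining Results

We use the classical fact that counter programs compute all partial recursive functions, and can do so while preserving the argument and clearing their auxiliary counters (Minsky (1961), Shepherdson and Sturgis (1963)).

Propositions 9 and 10 give the following, for the market $\mathcal M(\Phi_a)$ and any prospect class. If $O(a)=\emptyset$, spanning holds without a fee. If $O(a)\neq\emptyset$, spanning holds at the fee $\varphi$ iff
$$\varphi\ge4-\alpha-\beta\inf O(a).\tag{C1}$$
For $\varphi\in[0,4-\alpha]$, this follows by taking $\xi=(4-\varphi-\alpha)/\beta$. The threshold lies in $(1,4-\alpha)$, so monotonicity extends (C1) to all real $\varphi$.

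**Proof of Theorem 4.** Take a program that simulates the $a$-th Turing machine and, if that machine halts, enters a loop at $I^\star$. Then $O(a)\ne\emptyset$ iff $a\in H$. Put $\mathcal M_a=\mathcal M(\Phi_a)$. The number of states depends only on $m$, $\gamma$ and $\eta$. ∎

**Proof of Theorem 5.** *Necessity.* Suppose that spanning for $V_\gamma$ fails at a rational fee. By continuity, some $v\in V_\gamma$ strictly prefers a rational portfolio to all of $\mathbb K$.

Interpolate $v$ linearly on a fine rational grid that is symmetric about zero, contains zero and covers all returns, and keep it constant beyond the grid. This preserves membership in $V_\gamma$ and the strict preference. The members of $V_\gamma$ of this form make up a rational polyhedral cone, so we may take the values at the grid points to be rational.

An algorithm can list all such fees, portfolios and value functions, and can verify each candidate by finitely many LP problems. Hence $\varphi^\star(V_\gamma)$ is the supremum of zero and a listable set of rationals. It is finite, since a large fee makes the new assets worse than the first asset in every state. So it is left-computable.

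*Sufficiency.* Let $\rho\ge0$ be left-computable. Choose a rational $c_1>0$ with $\xi^\star:=3/4-c_1\rho>1/2$. Let $y(i)$ be the output attached to the code $2^{-i}$. Since $\log2/\log3$ is irrational, the rationals $y(i)$ are dense in $[1/3,1]$.

The set $\{i:y(i)>\xi^\star\}$ is nonempty. It is listable, because $\xi^\star$ is the limit of a computable nonincreasing sequence of rationals. So it is the range of a total computable function $F$. Take a program that, on input $0$, visits $I^\star$ exactly with the codes $2^{-F(j)}3^{-j}$, for $j=0,1,\dots$. It keeps $j$ in the second counter, computes $F(j)$ in the first, and clears the others before each visit. Its outputs are the numbers $y(F(j))$, so $\inf O(0)=\xi^\star$.

By (C1), spanning holds in $\mathcal M(\Phi_0)$ iff $\varphi\ge c_2+\beta c_1\rho$, where $c_2=4-\alpha-3\beta/4$ is rational. Subtract $c_2$ from the returns of the third asset, and then divide all returns by $\beta c_1$. The classes $V^r_\gamma$, $V^s_\gamma$ and $C_\gamma$ are invariant under a rescaling of returns, so all three have reservation fee $\rho$ in the new market. By inclusion, so does every prospect class. ∎

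**Proof of Theorem 6.** Use the systems $\Phi_a$ from the proof of Theorem 4. Since $\alpha+\beta<3$, the system $\Phi_a$ is feasible up to $3$ iff $a\notin H$.

We modify the market. In the core states, the third asset now returns $4$ for gains and $-4$ for losses. We replace the inner states by $2m+1$ copies of the following group.

| Number of states | Assets 1 and 2 | Asset 3 |
|---|---|---|
| $\gamma_1$ | $1$ | $2$ |
| $\gamma_1$ | $2$ | $4$ |
| $\gamma_1$ | $4$ | $5$ |
| $\gamma_2$ | $-1$ | $-5$ |

We add top and bottom states by the same rule as before. The number $T'$ of states does not depend on $a$, and (B1) and Lemma 13 hold with the same proofs. Denote the third asset by $W$. Then
$$G_z(X_{x,s})-G_z(W)=\Lambda_z(x,s)+(2m+1)\Gamma_z(s),$$
where $\Lambda_z$ comes from the core states and
$$\Gamma_z(s)=\min(1+s,z)+\min(2+2s,z)+\min(4+s,z)-\min(1+4s,z)-\min(2,z)-\min(4,z).$$
We have $\Lambda_z(x,0)=\Phi_a(x,z)$, $\Lambda_z(x,1)=0$ and $\Gamma_z(0)=0$. The function $\Lambda_z$ is $2m$-Lipschitz in $s$, since it is the difference of two nondecreasing $2m$-Lipschitz functions.

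Let $a\notin H$. Then some $\mu$ satisfies $\int\Phi_a(x,z)\,d\mu(x)\ge0$ for all $z$. Lemma 13 with $X=W$ shows that every strict investor strictly prefers some benchmark portfolio to $W$.

Let $a\in H$. Take $\pi$ on $[2,3]$ as in (2), and call the maximum in (2) $-c_0$. For $z\in[2,3]$,
$$\Gamma_z(s)=s-1+\min(2+2s,z)-\min(1+4s,z)\le\max(-s,s-1).$$
Hence $G_z(X_{x,s})-G_z(W)$ is at most $\Phi_a(x,z)$ for $s\le1/2$, and at most $-(1-s)$ for $s\ge1/2$. By (B1), the reflected investor with $g(u)=\int\min(u,z)\,d\pi(z)$ satisfies
$$\mathbb E\,v(X_{x,s})-\mathbb E\,v(W)\le-\frac{\gamma_1}{T'}\min(c_0,1)\,(1-s).$$
Since $|X_{x,s}-W|\le4(1-s)$ in every state, the perturbation (B2) changes the left side by at most $8\gamma\varepsilon(1-s)$. For small $\varepsilon$, the portfolio $(0,0,1)$ is therefore the unique optimum of a strict investor. ∎

**Proof of Corollary 7.** For a given number of kinks, the existence of a piecewise linear $v\in V_\gamma$ that gains from $\mathbb L$ is a first-order sentence about real numbers with rational coefficients. Such sentences are decidable (Tarski (1951)). A computable bound $N$ would therefore decide $H$.

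For part 2, suppose that such an algorithm exists, and run it on $\mathcal M_a$. If $a\notin H$, then $\mathcal E\subset\{s=0\}$ by part 2 of Proposition 10, so some set in the sequence lies in $\{s\le1/7\}$. If $a\in H$, no subset of $\{s\le1/7\}$ spans $\mathbb L$, by parts 1 and 3 of that proposition. Waiting for a set inside $\{s\le1/7\}$ would thus list the complement of $H$. ∎

**Proof of Proposition 11.** In parts 1 to 3, we express spanning at the fee $\varphi$ by a first-order formula over the reals with rational coefficients. Quantifier elimination then decides spanning and computes the endpoint $\varphi^\star$, which is algebraic. If the formula is linear, Fourier–Motzkin elimination applies and the endpoint is rational. Below, $X$ is the return of a portfolio in $\mathbb L$ net of the fee.

*Part 1.* On a bounded range, concave utilities are mixtures of ramps up to a constant, and expected utility is concave in $\kappa$. By the minimax theorem, as in Arvanitis et al. (2019), spanning holds iff for every $X$ some $\kappa\in\mathbb K$ satisfies $\mathbb E\min(\kappa'Y,z)\ge\mathbb E\min(X,z)$ for all $z$.

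The fee multiplies the weight $s$ of the new assets, so we must still remove this product. Write $X=(1-s)\kappa_0'Y+sX_1$, where $\kappa_0\in\mathbb K$ and $X_1$ holds only new assets. For $s>0$, divide the inequalities by $s$ and use the variables $\lambda/s$, $\kappa/s$, $z/s$ and $1/s$. The budget constraints are linear in these variables, and $X/s=(\lambda/s)'Y-\varphi$. The case $s=0$ is trivial. So the formula is linear in all its variables, including $\varphi$.

*Part 2.* Let $\mathcal B$ consist of zero and the positive values of $X$. The hyperplanes $\kappa'Y_t=b$, for $t\le T$ and $b\in\mathcal B$, cut $\mathbb K$ into polytopes. Let $\mathbb K(X)$ be the set of their vertices. It has at most $(T(T+1)+k)^k$ elements.

Suppose that $v\in V$ strictly prefers $X$ to every element of $\mathbb K(X)$. Replace $g$ by its linear interpolation on $\mathcal B$. Replace $h$ by its linear interpolation on zero and the loss sizes of $X$ and of the portfolios in $\mathbb K(X)$. Keep both functions constant after their last node. The new function is in $V$. It gives the same value to $X$, and no larger value to any element of $\mathbb K(X)$.

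On each polytope, the new utility of each state is either affine in $\kappa$ (gains) or convex in $\kappa$ (losses). So expected utility attains its maximum over $\mathbb K$ in $\mathbb K(X)$, and the new function strictly prefers $X$ to all of $\mathbb K$. Thus spanning fails iff it fails for a piecewise linear $v\in V$ whose number of kinks is bounded by an explicit function of $T$ and $k$. This is a first-order condition.

*Part 3.* When $k=1$, spanning means that $\mathbb E\,v(X)\le\mathbb E\,v(Y^{(1)})$ for all $X$ and $v$, where $Y^{(1)}$ is the benchmark return. This condition is linear in $v$. The right derivatives satisfy $g'\le h'/\gamma$ and are nonincreasing. Integrating their level sets shows that, on a bounded range, $v$ is a nonnegative mixture of the members of $V_\gamma$ with $g(u)=\min(u,z_1)$, $h(u)=\gamma\min(u,z_2)$ and $0\le z_1\le z_2$. It suffices to quantify over $z_1$ and $z_2$.

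*Part 4.* Fix a rational $\delta>0$. Replace $\mathbb K$ and $\mathbb L$ by finite rational subsets that approximate every portfolio return within $\delta$ in each state. Replace $v$ by its linear interpolation on $\delta\mathbb Z$, which remains 1-Lipschitz and in $V_\gamma$. Together, these changes move each of the two maxima by at most $2\delta$, and so move $\Delta$ by at most $4\delta$. For each remaining $\lambda$, maximizing the gain over the values of $v$ at the finitely many relevant grid points is an LP problem. ∎
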